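# Query complexity of map seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**

A map-seeking circuit (MSC) searches the $N=n_1\cdots n_L$ compositions of $L$ layers of linear maps for the one that best carries an input pattern onto a memory pattern in $\mathbb{R}^p$. One iteration applies only $O(n_1+\dots+n_L)$ maps. We determine how many applications a correct answer requires, when the maps and their adjoints are black boxes and all other computation is free. For unit patterns, maps of norm at most one and additive error $\epsilon\le 1/2$, the worst-case cost of the best randomized algorithm is $\min\{p,N^{1/2},N^{1/4}/\epsilon\}$, up to a factor $\max_\ell n_\ell$ and a power of $\log N$. For fixed $\epsilon$, a fixed number $L=4h+\nu\ge4$ of layers of equal width $n$, and $p\ge n^{2L/5}$, the cost is $n^h$, $n^{h+1/2}$, $n^{h+2/3}$ or $n^{h+1}$ for $\nu=0,1,2,3$, up to a factor $O(\log n)$. A nearly additive worst-case cost is therefore attainable with four layers and unattainable with five or more. For Haar random maps with a planted match, whose correlation is above the noise level and at most $0.99$, we find the cost as a function of the dimension, again up to a factor $\max_\ell n_\ell$ and a power of $\log N$.

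**Key words:** Map seeking circuits, transformation discovery, superposition, matrix-vector queries, lower bounds.

## 1 Introduction

The subject of this paper is the amount of work needed to discover a composite transformation. In the formulation of Arathorn [4, 5], an input pattern is related to a stored pattern by an unknown composition of linear maps, one from each of several layers. In vision the layers may be translations, scalings, rotations and projections. In inverse kinematics they are the segments of a limb. The number of compositions is the product of the layer widths.

The map-seeking circuit passes a superposition of all candidates through the layers and lets the maps within each layer compete. The cost of one iteration is proportional to the *sum* of the widths, and this is the main attraction of the method. Gedeon and Arathorn [10] studied whether the iteration settles on a single composition. Harker, Vogel and Gedeon [13] analyzed the associated optimization problem. Kent et al. [15] measured the capacity of MSC and of related methods on a vector factorization problem by simulation. To our knowledge, the question behind this work has remained open: can the *correct* composition be found at a cost close to the sum of the widths, and if not, at what cost?

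We answer this question with cost measured by the number of applications of a map or its adjoint to a vector. For constant accuracy, sufficiently high dimension and many narrow layers, the worst-case answer is essentially the fourth root of the number of compositions. This is quadratically less than the cost of meeting in the middle. The matching lower bound covers every adaptive algorithm that uses the maps as black boxes, so it covers MSC with any competition rule, initialization or restart strategy.

Our algorithms adapt known ideas. Meeting in the middle goes back to Diffie and Hellman [8]. Splitting a search into four parts, and starting from a guessed value in the middle, is used in [17, 9] to reduce memory. We start from a random vector in the middle, and linearity reduces the number of map applications. The estimators are random sketches in the manner of [2]. Products of random signs appear in [14], and signed sums of candidates in [20]. Removing a leading subspace before sketching is the idea of Hutch++ [16].

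The main contribution is the lower bound. Earlier lower bounds for matrix-vector queries, such as [19, 6, 7, 3], concern a single unknown matrix. Lower bounds for compositions of random permutations, such as [1], allow queries only at points. Here a query may be a superposition of many partial compositions, and it reveals a little about each of them. To control this we use a decomposition modeled on the row and column decomposition of free generators in [11, 12], together with a coupling of two random walks on the sphere.

## 2 Results

We use the notation of [10]. The input $I$ and the memory $M$ are unit vectors in $\mathbb{R}^p$. Layer $\ell\in\{1,\dots,L\}$ consists of $n_\ell\ge2$ linear maps $T^{(\ell)}_i$ of $\mathbb{R}^p$, each of operator norm at most one. For a *word* $w=(i_1,\dots,i_L)$ we set

$$T_w:=T^{(L)}_{i_L}\cdots T^{(1)}_{i_1},\qquad c(w):=\langle T_wI,M\rangle. \tag{1}$$

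The numbers $c(w)$ form the *correspondence array*. Let $N:=n_1\cdots n_L$ and $n:=\max_\ell n_\ell$. The letter $C$ denotes positive absolute constants, which may change between occurrences.

MSC keeps a gain $x_i^{(\ell)}$ for each map. Starting from $I^{(0)}=I$ and $M^{(L)}=M$ it computes the superpositions

$$I^{(\ell)}=\sum_i x_i^{(\ell)}T_i^{(\ell)}I^{(\ell-1)},\qquad M^{(\ell-1)}=\sum_i x_i^{(\ell)}T_i^{(\ell)*}M^{(\ell)}, \tag{2}$$

and then updates the gains from the numbers $\langle T_i^{(\ell)}I^{(\ell-1)},M^{(\ell)}\rangle$.

We consider all algorithms that have this kind of access to the maps. An algorithm knows $I$, $M$ and the widths. A *query* names a map $T=T_i^{(\ell)}$ and any vector $z\in\mathbb{R}^p$. A forward query returns $Tz$ and a backward query returns $T^*z$. Queries may depend measurably on earlier answers and on a random seed, and all other computation is free. One iteration of (2) takes at most $2\sum_\ell n_\ell$ queries.

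Let $Q(\epsilon)$ be the least $q$ for which some algorithm with at most $q$ queries returns, on every instance and with probability at least $2/3$, a word $w$ with $c(w)\ge\max c-\epsilon$. Our main result is the following.

**Theorem 2.1** *Let $0<\epsilon\le1/2$ and $G:=\min\{p,\ N^{1/2},\ N^{1/4}/\epsilon\}$. Then*

$$\frac{G}{CL^{26}\log N}\ \le\ Q(\epsilon)\ \le\ Cn\,G\log N .$$

*The lower bound holds even if all maps are orthogonal.*

Since $L\le\log_2N$, the two bounds differ by at most a factor $Cn$ and a power of $\log N$. For a few wide layers the factor $n$ matters. When the widths are equal we can remove it.

**Theorem 2.2** *Let $0<\epsilon\le1/2$, let $n_1=\dots=n_L=n$, and let $L=4h+\nu$ with $h\ge1$ and $\nu\in\{0,1,2,3\}$. Put*

$$\gamma_L:=h,\quad h+\tfrac12,\quad h+\tfrac23,\quad h+1\qquad\text{for }\nu=0,1,2,3\text{ respectively.}$$

*Then $Q(\epsilon)\le C_{L,\epsilon}\,n^{\gamma_L}\log n$ in every dimension. If $p\ge n^{2L/5}$, then $Q(\epsilon)\ge n^{\gamma_L}/C_L$, even for orthogonal maps. The constants depend only on their subscripts.*

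Arathorn's ordering property of superpositions rests on the expectation that wrong compositions contribute only small, unrelated matches. The following *planted model* has this feature. The maps are independent Haar distributed orthogonal matrices, the word $w^\star$ is uniformly random, and

$$M=Y/|Y|,\qquad Y=\rho\,T_{w^\star}I+\sqrt{1-\rho^2}\,g,\qquad g\sim\mathcal N(0,\mathrm{Id}/p), \tag{3}$$

with the maps, $w^\star$ and $g$ independent. We always assume

$$0<\rho\le0.99,\qquad \rho^2p\ge C_0\log N, \tag{4}$$

where $C_0$ is an absolute constant fixed in Lemma 3.2. The second condition makes the planted match stand out from the accidental ones. Let $Q_{\rm pl}(\rho)$ be the least number of queries with which $w^\star$ can be found with probability at least $2/3$.

**Theorem 2.3** *Assume (4) and let $G':=\min\{p,\ N^{1/4}/\rho,\ \sqrt{N/p}\,/\rho\}$. Then*

$$\max\Big\{1,\frac{G'}{CL^{26}}\Big\}\ \le\ Q_{\rm pl}(\rho)\ \le\ C\Big(\sum_\ell n_\ell+nG'\Big)\log^{3/2}N .$$

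For constant $\rho$, and up to the stated factors, there are three regimes. For $p\le N^{1/4}$ nothing is better than reading the matrices. For $N^{1/4}\le p\le N^{1/2}$ random instances are as hard as the worst ones. For larger $p$ superposition pays, and it divides the cost of meeting in the middle by $\sqrt p$.

The next statement describes when the cost is nearly additive.

**Corollary 2.4**

1. *If $L\le4$ and $0<\epsilon\le1/2$, then $Q(\epsilon)\le C\epsilon^{-2}\log N\sum_\ell n_\ell$ for all widths and dimensions.*
2. *Fix $L\ge5$, $0<\rho\le0.99$ and $a>1$. Let all widths equal $n$, let $p=\lceil n^a\rceil$, and let $n\to\infty$. If $a\ge L-2$, then $Q_{\rm pl}(\rho)=O(n\log^2n)$. If $a<L-2$, then $Q_{\rm pl}(\rho)\ge n^{1+b}$ for some fixed $b>0$ and all large $n$.*

Dividing any of our lower bounds by $2\sum n_\ell$ gives a lower bound on the number of MSC iterations. The assumption $c\ge0$ made in [10] does not avoid the worst-case bounds. Indeed, replacing $I,M,T$ by $(I,1)/\sqrt2$, $(M,1)/\sqrt2$, $T\oplus1$ turns $c$ into $(1+c)/2$, which halves $\epsilon$ and adds one dimension.

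The fourth root comes from a simple identity. Cut a word into four parts $w_1,\dots,w_4$, and let $g$ be a standard Gaussian vector. Then

$$c(w)=\mathbb{E}\,\langle T_{w_1}I,\,T_{w_2}^*g\rangle\,\langle T_{w_3}g,\,T_{w_4}^*M\rangle. \tag{5}$$

Each of the four vectors on the right depends on only one part of the word. Hence four short lists of vectors provide estimates of all $N$ entries. The lower bound shows that adaptivity and further subdivision give essentially nothing more.

As an illustration, take linear maps with the widths $14{,}400$, $29$, $61$ and $703$ of the example in [10]. Evaluating (5) for $k$ vectors $g$ and all $1.79\times10^{10}$ words takes $15{,}103+90k$ queries. For $k\le169$ this is less than one full forward and backward pass of (2). This count does not include the inner products.

## 3 Proof of the main results

We begin with a more precise form of the lower bound. Section 3.1 contains the algorithms. Sections 3.2–3.6 prove the precise lower bound, and section 3.7 deduces the results of section 2.

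A *block* is a possibly empty set of consecutive layers. Its *size* is the product of their widths. Put $\lambda(W):=\min\{1,q/W\}$ and

$$\Theta(q):=\max\ \min\Big\{\frac{\lambda(W_1)}{W_2W_4},\ \frac{\lambda(W_4)}{W_1W_3},\ \frac1{W_2W_3}\Big\}, \tag{6}$$

where the maximum is over all divisions of the layers into four consecutive blocks, of sizes $W_1,\dots,W_4$. The function $\Theta$ is nondecreasing. Multiplying the first two terms shows that $\Theta(q)\le N^{-1/2}$.

Let $\mathbb{P}_w$ be the planted model with $w^\star=w$. The *null model* $\mathbb{P}_0$ is obtained by replacing $T_{w^\star}I$ in (3) with a uniformly random unit vector $y$, independent of the maps and of $g$. We reveal $Y$ to the algorithm, which can only help it. The *transcript* $\mathcal H$ consists of $Y$, the seed, the queries and the answers. Let $d_w$ be the total variation distance between the laws of $\mathcal H$ under $\mathbb{P}_w$ and $\mathbb{P}_0$.

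**Theorem 3.1** *There is an absolute constant $C_2$ with the following property. Assume (4), and let $q\ge1$ satisfy*

$$C_2L^{14}q\le p,\qquad C_2L^{52}\rho^2q^2\Big(\frac pN+\Theta(q)+\frac{q}{p\sqrt N}\Big)\le1. \tag{7}$$

*Then every algorithm with at most $q$ queries has $N^{-1}\sum_wd_w\le1/10$. In particular, it returns $w^\star$ with probability at most $1/N+1/10$.*

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. If $u$ is uniform on the unit sphere of a subspace of dimension $d$, with orthogonal projection $\Pi$, then

$$\mathbb{E}\,uu^*=\Pi/d,\qquad \mathbb{E}\,e^{\langle u,z\rangle}\le e^{|z|^2/(2d)}. \tag{8}$$

The inequality holds because the even moments of a coordinate of $u$ are at most those of $\mathcal N(0,1/d)$.

**Lemma 3.2** *There is an absolute constant $C_*$ such that, with $\mu:=C_*\sqrt{(\log N)/p}$, the planted model satisfies with probability at least $0.99$*

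$$\big||Y|-1\big|\le\mu,\qquad|c(w^\star)-\rho|\le\mu,\qquad|c(w)|\le\mu\ \text{ for all }w\ne w^\star .$$

*We set $C_0:=(200C_*)^2$, so that (4) implies $\mu\le\rho/200$.*

*Proof.* The variables $\langle T_{w^\star}I,g\rangle$ and $|g|^2-1$ have mean zero and variance at most $2/p$. Chebyshev's inequality gives the first bound. It also gives the second, since
$$c(w^\star)-\rho=(\langle T_{w^\star}I,Y\rangle-\rho)+c(w^\star)(1-|Y|).$$
A word $w\ne w^\star$ uses a map that is independent of $M$ and of the other maps in $w$. So $c(w)$ is distributed as a coordinate of a uniform unit vector. By (8), $|c(w)|>\mu$ has probability at most $2e^{-p\mu^2/2}$, and we take a union bound. □

### 3.1 Estimates of the correspondence array

We use three elementary facts.

First, in a block of size $W$, the images of one vector under all compositions can be found with at most $2W$ queries, by expanding the tree of prefixes. The same holds for the adjoints.

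Second, a block of size $W$ splits into two blocks of size at most $\sqrt{nW}$. To see this, take the longest initial part of size at most $\sqrt{nW}$. If it is not the whole block, its size exceeds $\sqrt{W/n}$.

Third, suppose that $q$ queries give unbiased estimates of all $c(w)$, each with variance at most $\sigma^2$. Average $C(1+\sigma^2/\epsilon^2)$ independent runs, and take the median of $C\log N$ such averages. By the inequalities of Chebyshev and Hoeffding, all $N$ errors are then at most $\epsilon/2$ with probability at least $0.9$. Hence a word within $\epsilon$ of the maximum is found with

$$Cq\,(1+\sigma^2/\epsilon^2)\log N \tag{9}$$

queries.

**Lemma 3.3** *Divide the layers into four blocks of sizes $W_1,\dots,W_4$, and let $k\ge1$ be an integer. Then $2(W_1+W_4)+2k(W_2+W_3)$ queries give unbiased estimates of all $c(w)$ with variance at most $2/k$.*

*Proof.* Take independent standard Gaussian vectors $g_1,\dots,g_k$ and set

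$$\tilde c(w):=\frac1k\sum_{r=1}^k\langle T_{w_1}I,\,T_{w_2}^*g_r\rangle\,\langle T_{w_3}g_r,\,T_{w_4}^*M\rangle. \tag{10}$$

The first fact gives the number of queries. For fixed vectors $z,z'$ the product $\langle z,g_r\rangle\langle g_r,z'\rangle$ has mean $\langle z,z'\rangle$ and variance at most $2|z|^2|z'|^2$. Apply this to $z=T_{w_2}T_{w_1}I$ and $z'=T_{w_3}^*T_{w_4}^*M$. □

The fractional exponents in Theorem 2.2 come from crossing one more layer approximately.

**Lemma 3.4** *Let all widths equal $n$, and let $1\le h<L$ and $1\le k\le n$ be integers. With $4kn^h$ queries one can compute, for every word $u$ of the first $h+1$ layers, a random vector with mean $T_uI$ whose covariance $\Sigma$ satisfies*

$$\operatorname{tr}\Sigma\le n/k,\qquad\|\Sigma\|\le n/k^2 .$$

*The same holds for the vectors $T_u^*M$ and the last $h+1$ layers.*

*Proof.* Let $V$ be the matrix whose $n^h$ columns are the images of $I$ under the first $h$ layers. Put $s:=kn^{h-1}$. Let $\Pi$ project onto the span of the $\min\{s,p\}$ leading left singular vectors of $V$, and let $V':=(\mathrm{Id}-\Pi)V$. Then $\|V'\|_F^2\le n^h$ and $\|V'\|^2\le n^h/s$.

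Take independent uniform sign vectors $\xi_1,\dots,\xi_s\in\{\pm1\}^{n^h}$, and estimate the $j$-th column $V_j$ by

$$\Pi V_j+\frac1s\sum_{r=1}^s\xi_r(j)\,V'\xi_r .$$

This estimate is unbiased, and its covariance is at most $V'V'^*/s$. So the covariance has trace at most $n^h/s=n/k$ and norm at most $n^h/s^2\le n/k^2$.

All the estimates lie in one known subspace of dimension at most $2s$. We can therefore apply every map of layer $h+1$ to all of them with $2sn$ queries. Maps of norm at most one preserve both covariance bounds. □

The last estimator is a forward pass of MSC with random signs as gains.

**Lemma 3.5** *Divide the layers into three blocks of sizes $W_1,W_2,W_3$. Assume (4) and the conclusion of Lemma 3.2. Then $\sum_\ell n_\ell+2W_2+2W_3$ queries give unbiased estimates of all $c(w)$ with variance at most $4\rho^2+W_1\mu^2$.*

*Proof.* Run the forward recursion (2) through the first block, with independent uniform signs as gains. The result is $\tilde I=\sum_ux_uT_uI$, where $x_u$ is the product of the gains along $u$. The random variables $x_u$ are orthonormal. Hence $x_{w_1}\langle T_{w_2}\tilde I,T_{w_3}^*M\rangle$ has mean $c(w)$ and variance $\sum_{u\ne w_1}c(u,w_2,w_3)^2$. At most one term of this sum belongs to the planted word. □

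### 3.2 What the queries reveal

We turn to Theorem 3.1. By conditioning on the seed we may assume that the algorithm is deterministic. All maps are now orthogonal.

At each time the answers determine each map $T$ on a subspace, its *known domain*. The image of this subspace is the *known range*. We may assume that every forward query is a unit vector orthogonal to the known domain, and every backward query is a unit vector orthogonal to the known range. Indeed, the known component of a query can be subtracted, and a query with no new component can be skipped. We add dummy queries so that there are exactly $q$.

For each map put

$$F:=\sum_{\text{forward}}az^*,\qquad B:=\sum_{\text{backward}}za^*,\qquad K:=F+B, \tag{11}$$

where the sums run over the queries $z$ to this map and $a$ is the answer to $z$. Then $K$ equals $T$ on the known domain and vanishes on its orthogonal complement. All three matrices are partial isometries, and

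$$FF^*=\sum_{\text{forward}}aa^*,\qquad B^*B=\sum_{\text{backward}}aa^*. \tag{12}$$

The ranks of all the matrices $K_i^{(\ell)}$ sum to $q$.

A Haar matrix, conditioned on its restriction to a subspace, is a uniformly random isometry between the orthogonal complements of that subspace and of its image (see, for example, [18, Lemma 3]). We apply this after each query. Under $\mathbb{P}_0$, given the transcript so far, the maps are independent and each is a uniformly random orthogonal extension of its known part. In particular, if $q\le p/2$, each new answer is uniform on the unit sphere of a subspace of dimension at least $p/2$, and this subspace is determined by the past.

**Lemma 3.6** *Suppose that $\delta:=50\sqrt{q/p}\le1/2$. With $\mathbb{P}_0$-probability at least $0.99$, the Gram matrix of $I$, $M$ and the $q$ answers is within $\delta$ of the identity in operator norm.*

*Proof.* Call these vectors $a_1,\dots,a_{q+2}$, in this order. Condition on $|Y|$, which is independent of $M$. For a fixed unit vector $\xi\in\mathbb{R}^{q+2}$ let

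$$s_t:=\sum_{r\le t}\xi_ra_r,\qquad U_t:=|s_t|^2-\sum_{r\le t}\xi_r^2 .$$

Then $U_t$ is a martingale with increments $2\xi_t\langle a_t,s_{t-1}\rangle$. Stop it when $|U_t|$ first exceeds $\delta/2$, and call the stopped value $U$. Before stopping we have $|s_{t-1}|^2\le2$, so (8) gives $\mathbb{E}e^{\tau U}\le e^{8\tau^2/p}$ for all real $\tau$. Therefore
$$\mathbb{P}_0(|U_{q+2}|>\delta/2)\le2e^{-\delta^2p/128}.$$

The unit sphere of $\mathbb{R}^{q+2}$ has a $1/4$-net of at most $9^{q+2}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [21, Lemmas 5.2 and 5.4]. Finally, $2\cdot9^{q+2}e^{-2500q/128}\le0.01$. □

### 3.3 Plan of the lower bound

We attach to every word a number that measures how much the transcript says about it. Fix $w=(i_1,\dots,i_L)$. Write $K_\ell:=K^{(\ell)}_{i_\ell}$ for $\ell\le L$, and let $K_{L+1}:=M^*$, a map from $\mathbb{R}^p$ to $\mathbb{R}$. For $0\le i<j\le L+1$ put

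$$K_{ij}:=K_j\cdots K_{i+1},\qquad\varphi_{ij}:=\frac{\|K_{ij}\|_F}{\sqrt p},\qquad m_0:=I,\qquad m_j:=K_{0j}I .$$

Let $\Gamma:=C_1L^5$, where $C_1$ is a large absolute constant chosen in section 3.5. Define recursively

$$A_j:=|m_j|+\Gamma\sum_{0\le i<j}A_i\varphi_{ij},\qquad 0\le j\le L+1. \tag{13}$$

We call $X(w):=A_{L+1}$ the *exposure* of $w$. The term $m_{L+1}$ is the conditional mean of $c(w)$ in the null model. The other terms account for separate pieces of the word that the algorithm has explored, as in (5).

The argument has two parts. In section 3.4 we show that most words have small exposure. This uses only the near orthogonality in Lemma 3.6, so it holds however the queries were chosen. In section 3.5 we show that planting a word of small exposure can hardly lower the likelihood of the transcript. A one-sided bound of this kind suffices to control total variation.

### 3.4 The exposure of a typical word

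**Lemma 3.7** *Suppose that the conclusion of Lemma 3.6 holds and that $\Lambda:=16L^2\Gamma\delta\le1/2$. Then*

$$\Big(\frac1N\sum_wX(w)^2\Big)^{1/2}\le\sqrt2\Big(\Lambda\sqrt{q/N}+\Lambda^2\sqrt{\Theta(q)}+2\Lambda^3N^{-1/4}\Big).$$

*Proof.* Expanding (13) gives $X=\sum_{\mathcal C}\Gamma^{|\mathcal C|}X_{\mathcal C}$. The sum is over all sets of *cuts* $\mathcal C=\{j_1<\dots<j_s\}\subset\{0,\dots,L\}$, and

$$X_\emptyset:=|m_{L+1}|,\qquad X_{\mathcal C}:=|m_{j_1}|\,\varphi_{j_1j_2}\cdots\varphi_{j_s,L+1}.$$

For a *pattern* $\pi\in\{F,B\}^L$, let $X_{\mathcal C,\pi}$ be the same expression with each $K_\ell$ replaced by its part $\pi_\ell$ in (11). The triangle inequality in each factor gives $X_{\mathcal C}\le\sum_\pi X_{\mathcal C,\pi}$.

Set $\pi_0:=F$ and $\pi_{L+1}:=B$. Call $j\in\{0,\dots,L\}$ a *junction* if $\pi_j=F$ and $\pi_{j+1}=B$. Every pattern has a junction. Let $J$ be the set of all cuts and junctions, and let $\omega:=4\delta^2$.

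**Claim 3.8** *The mean of $X_{\mathcal C,\pi}^2$ over all words is at most $2\omega q/N$ if $|J|=1$, at most $2\omega^2\Theta(q)$ if $|J|=2$, and at most $2\omega^{|J|}N^{-1/2}$ in all cases.*

We first finish the proof of the Lemma. The pattern equals $F$ up to the first element of $J$ and $B$ after the last. Between consecutive elements of $J$ it has the form $B\cdots BF\cdots F$, where either run may be empty. So the number of pairs $(\mathcal C,\pi)$ with $|J|=s$ is at most
$$(L+1)^s\,2^s\,(L+1)^{s-1}\le(8L^2)^s .$$
Each such pair has weight at most $\Gamma^s$, and $\Lambda=8L^2\Gamma\sqrt\omega$. The Lemma now follows from Minkowski's inequality and $\sum_{s\ge3}\Lambda^s\le2\Lambda^3$. □

*Proof of Claim 3.8.* Let $H_i^{(\ell)}$ be $F_i^{(\ell)}$ or $B_i^{(\ell)}$, as prescribed by $\pi_\ell$. Regard $M^*$ as the only map $H$ of a layer $L+1$ of width one. Let $\Pi_j$ project onto the sum of the row spaces of the maps $H_i^{(j+1)}$. Its rank is at most $q$.

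We compute the mean by a recursion on positive semidefinite matrices. Start with $S=II^*$, and for $j=0,\dots,L$ perform two steps.

1. If $j\in\mathcal C$, replace $S$ by $p^{-1}(\operatorname{tr}S)\Pi_j$. If $j\in J\setminus\mathcal C$, replace $S$ by $\Pi_jS\Pi_j$. Otherwise leave $S$ unchanged.
2. Replace $S$ by $n_{j+1}^{-1}\sum_iH_i^{(j+1)}SH_i^{(j+1)*}$.

The projections do not affect the outcome, since $H_i^{(j+1)}\Pi_j=H_i^{(j+1)}$. The letters of a uniformly random word are independent, so the final scalar $S$ is the mean of $X_{\mathcal C,\pi}^2$. At all times $S$ has rank at most $q$, and hence

$$\|S\|\le\operatorname{tr}S\le q\|S\|. \tag{14}$$

*At each $j\in J$, step 1 multiplies both $\|S\|$ and $\operatorname{tr}S$ by at most $\omega$.* At a cut this follows from (14) and $q/p\le\omega$. At a junction that is not a cut, $S$ is supported on the span of the forward answers of layer $j$, or of $I$ if $j=0$. Let $\Pi'$ project onto this span. The range of $\Pi_j$ is spanned by the backward answers of layer $j+1$, or by $M$ if $j=L$. These are disjoint subfamilies of the vectors in Lemma 3.6. Thus $\|\Pi_j\Pi'\|\le\delta/(1-\delta)\le2\delta$, which gives the assertion.

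*Step 2 increases neither $\|S\|$ nor $\operatorname{tr}S$. A layer $\ell$ of type $F$ multiplies $\|S\|$ by at most $(1+\delta)/n_\ell$, and a layer of type $B$ multiplies $\operatorname{tr}S$ by at most $(1+\delta)/n_\ell$.* The first statement holds because the maps have norm at most one. The second holds because $\sum_iF_iF_i^*$ and $\sum_iB_i^*B_i$ have norm at most $1+\delta$, by (12) and Lemma 3.6.

In the rest of the proof we omit the common factor $(1+\delta)^L\omega^{|J|}\le2\omega^{|J|}$.

Following the norm through the recursion bounds the final scalar by $\prod_{\pi_\ell=F}n_\ell^{-1}$. Following the trace bounds it by $\prod_{\pi_\ell=B}n_\ell^{-1}$. The smaller of these numbers is at most $N^{-1/2}$.

If $|J|=1$, the pattern is an $F$ block of some size $W$ followed by a $B$ block of size $N/W$. By (14) the trace is at most $q/W$ after the first block. So it is at most $q/N$ at the end.

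If $|J|=2$, the pattern consists of blocks of types $F,B,F,B$ and sizes $W_1,\dots,W_4$. We obtain the three terms of (6) as follows.

- After the first block the trace is at most $\lambda(W_1)$, by (14). Following the trace from there gives $\lambda(W_1)/(W_2W_4)$.
- On entering the fourth block the norm is at most $1/(W_1W_3)$. In terms of the matrix $S$ at that time, the final scalar is at most $\min\{\|S\|,\operatorname{tr}S/W_4\}\le\lambda(W_4)\|S\|$.
- Following the trace through two blocks, and the norm afterwards, gives $1/(W_2W_3)$. □

### 3.5 A coupling of two walks on the sphere

Fix $w$, keep the notation of section 3.3, and assume $q\le p/\Gamma^2$. Write $T_\ell:=T^{(\ell)}_{i_\ell}$ and $P_\ell:=K_\ell^*K_\ell$. Pull the hidden vector $y$ of the null model back along $w$:

$$y_L:=y,\qquad y_{\ell-1}:=T_\ell^*y_\ell,\qquad y_{L+1}:=\alpha:=\langle y,M\rangle .$$

For $1\le\ell\le L+1$ write $(\mathrm{Id}-P_\ell)y_{\ell-1}=r_\ell v_\ell$, with $r_\ell\ge0$ and $|v_\ell|=1$. For $\ell\le L$ put $u_\ell:=T_\ell v_\ell$. Then

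$$y_\ell=K_\ell y_{\ell-1}+r_\ell u_\ell\quad(\ell\le L),\qquad y_{\ell-1}=K_\ell^*y_\ell+r_\ell v_\ell\quad(\ell\le L+1). \tag{15}$$

We drive a second walk, started at $I$, with the same vectors $u_\ell$:

$$x_0:=I,\qquad x_\ell:=K_\ell x_{\ell-1}+|(\mathrm{Id}-P_\ell)x_{\ell-1}|\,u_\ell. \tag{16}$$

Since $u_\ell$ is orthogonal to the range of $K_\ell$, each $x_\ell$ is a unit vector.

**Lemma 3.9** *Almost surely all $r_\ell$ are positive. Let $\theta:=\rho p/(1-\rho^2)$ and $Z_w:=\theta\langle x_L-y,Y\rangle$. Then for every event $\mathcal E$ determined by the transcript,*

$$\mathbb{P}_w(\mathcal E)=\mathbb{E}_0\big[1_{\mathcal E}\,e^{Z_w}\big].$$

*Proof.* Let $\mathbb{P}_*$ be the law under which the maps, $Y$ and $y$ are independent and have their null marginals. Put
$$\phi(x):=e^{\theta\langle x,Y\rangle}\Big/\int e^{\theta\langle z,Y\rangle}dz,$$
where $dz$ is the uniform probability measure on the sphere. By the formula for the Gaussian density, $\mathbb{P}_0$ has density $\phi(y)$ with respect to $\mathbb{P}_*$. As a law of the maps and $Y$, $\mathbb{P}_w$ has density $\phi(T_wI)$.

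Work under $\mathbb{P}_*$ and condition on $\mathcal H$. The maps are independent uniform extensions of their known parts. The vector $y_0=T_w^*y$ is uniform and independent of the maps. Each of $y_0,\dots,y_L$ is uniform, so the $r_\ell$ are almost surely positive. Moreover $T_\ell$ is independent of $y_0,T_1,\dots,T_{\ell-1}$. Given these, $u_\ell$ is therefore uniform on the unit sphere of $\ker K_\ell^*$.

It follows that (16) has the same transition probabilities as the walk $I,\ T_1I,\ T_2T_1I,\dots$. So $x_L$ and $T_wI$ have the same conditional law, and

$$\mathbb{P}_w(\mathcal E)=\mathbb{E}_*[1_{\mathcal E}\,\phi(x_L)]=\mathbb{E}_0[1_{\mathcal E}\,\phi(x_L)/\phi(y)].\qquad\square$$

We must now show that $Z_w$ is small under $\mathbb{P}_0$. Under this law it is the backward walk in (15) that has a simple description. Put

$$b_i:=\|K_{i,L+1}\|=\sqrt p\,\varphi_{i,L+1},\qquad\psi_{ij}:=\rho b_i+\varphi_{ij},\qquad D:=2500L^2 .$$

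Note that $b_i\le b_L=1$.

**Lemma 3.10** *Under $\mathbb{P}_0$, condition on $\mathcal H$ and on $\alpha$, and suppose $|\alpha|\le1.005\rho$. If $C_1$ is large enough, then with conditional probability at least $0.98$ we have $r_\ell\ge1/12$ for all $\ell\le L$, and*

$$|K_{ij}y_i|\le D\psi_{ij}\qquad(0\le i<j\le L), \tag{17}$$

$$|\langle v_{j+1},K_{ij}y_i\rangle|\le D\big(\psi_{ij}/\sqrt p+\varphi_{ij}^2\big)\qquad(0\le i<j\le L), \tag{18}$$

$$|\langle v_{j+1},m_j\rangle|\le D|m_j|/\sqrt p\qquad(0\le j\le L), \tag{19}$$

$$|K_{i,L+1}y_i|\le D\big(\rho b_i^2+b_i/\sqrt p\big)\qquad(0\le i<L). \tag{20}$$

*Proof.* Under $\mathbb{P}_0$ the pair $(y,Y)$ is independent of the maps, and the transcript depends only on $Y$ and the maps. So $y$ and the maps are independent given $\mathcal H$. Consequently, given also $y_\ell,\dots,y_{L+1}$, the vector $v_\ell$ is uniform on the unit sphere of $\ker K_\ell$. For $\ell=L+1$ this follows from the rotational invariance of $(y,Y)$. By (8), $v_\ell$ has conditional mean zero and covariance at most $(2/p)(\mathrm{Id}-P_\ell)$.

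For $i<j\le L+1$ let $\zeta_{ij}:=y_i-K_{ij}^*y_j$, and let $\zeta_{jj}:=0$. Then $\zeta_{i-1,j}=K_i^*\zeta_{ij}+r_iv_i$, and the two summands are uncorrelated. Downward induction on $i$ gives

$$\mathbb{E}[\zeta_{ij}\zeta_{ij}^*\mid y_j,\dots,y_{L+1}]\preceq(2/p)\,\mathrm{Id}. \tag{21}$$

Taking $j=L+1$, we have $y_i=\alpha K_{i,L+1}^*+\zeta_{i,L+1}$, and the first summand has length $|\alpha|b_i$.

Now $r_\ell^2=1-|K_\ell^*y_\ell|^2$ and $|K_\ell^*y_\ell|\le0.995+|K_\ell^*\zeta_{\ell,L+1}|$. By (21),
$$\sum_{\ell\le L}\mathbb{E}|K_\ell^*\zeta_{\ell,L+1}|^2\le2q/p\le2/\Gamma^2 .$$
For large $C_1$, all these lengths are at most $0.001$ with probability at least $0.99$. In that case $r_\ell\ge1/12$.

The same decomposition of $y_i$ gives
$$\mathbb{E}|K_{ij}y_i|\le2\psi_{ij},\qquad\mathbb{E}|K_{i,L+1}y_i|\le2(\rho b_i^2+b_i/\sqrt p).$$
The covariance bound for $v_{j+1}$ gives $\mathbb{E}|\langle v_{j+1},m_j\rangle|\le\sqrt{2/p}\,|m_j|$.

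For (18) write $v=v_{j+1}$ and use $y_i=K_{i,j+1}^*y_{j+1}+r_{j+1}K_{ij}^*v+\zeta_{ij}$. This gives

$$\langle v,K_{ij}y_i\rangle=\langle v,K_{ij}K_{i,j+1}^*y_{j+1}\rangle+r_{j+1}|K_{ij}^*v|^2+\langle K_{ij}^*v,\zeta_{ij}\rangle .$$

We have $\mathbb{E}|K_{i,j+1}^*y_{j+1}|\le|\alpha|b_i+\sqrt2\,\varphi_{i,j+1}\le2\psi_{ij}$ and $\mathbb{E}|K_{ij}^*v|^2\le2\varphi_{ij}^2$. So the three terms have expected absolute values at most $2\sqrt2\,\psi_{ij}/\sqrt p$, $\ 2\varphi_{ij}^2$ and $2\varphi_{ij}/\sqrt p$.

Thus in each of (17)–(20) the expectation of the left side is at most $5/D$ times the right side. There are at most $5L^2$ inequalities. By Markov's inequality they all hold with probability at least $1-25L^2/D=0.99$. □

**Lemma 3.11** *Suppose that $\Gamma\rho pX(w)\le1$, $|Y|\le2$, $|\alpha|\le1.005\rho$, and that the conclusions of Lemma 3.10 hold. If $C_1$ is large enough, then $|Z_w|\le0.01$.*

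*Proof.* The constants $C$ in this proof do not depend on $C_1$. We compare $x_j$ with a multiple of $y_j$. Put

$$t_0:=0,\quad t_j:=\frac{|(\mathrm{Id}-P_j)x_{j-1}|}{r_j},\quad e_j:=x_j-t_jy_j,\quad\beta_j:=t_{j+1}-t_j .$$

By (15) and (16) the vector $u_{j+1}$ cancels in $e_{j+1}$, leaving $e_{j+1}=K_{j+1}(e_j-\beta_jy_j)$. Since $e_0=I$,

$$e_j=m_j-\sum_{i<j}\beta_iK_{ij}y_i\qquad(0\le j\le L). \tag{22}$$

Next, $t_{j+1}r_{j+1}=|t_jr_{j+1}v_{j+1}+(\mathrm{Id}-P_{j+1})e_j|$. The triangle inequality gives $|\beta_j|\le12|e_j|$. Squaring gives

$$(t_{j+1}+t_j)|\beta_j|\le24\,t_j|\langle v_{j+1},e_j\rangle|+144|e_j|^2 .$$

As $x_j$ and $y_j$ are unit vectors, $t_j\ge1-|e_j|$. We use the second bound when $|e_j|\le1/2$ and the first otherwise, and obtain

$$|\beta_j|\le C\min\big\{|e_j|,\ |\langle v_{j+1},e_j\rangle|+|e_j|^2\big\}. \tag{23}$$

Set

$$\eta:=\frac1{\Gamma\sqrt p},\qquad E_j:=A_j+\eta,\qquad R_j:=E_j^2+E_j/\sqrt p .$$

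By (13), $A_i\varphi_{ij}\le A_j/\Gamma$. With $j=L+1$ and the hypothesis on $X(w)$, this gives $\rho b_iA_i\le\eta/\Gamma$. Also $\varphi_{ij}\le\sqrt{q/p}\le1/\Gamma$ and $1/\sqrt p\le1/\Gamma$. Hence for $i<j\le L$,

$$A_i\psi_{ij}\le E_j/\Gamma,\qquad E_i\varphi_{ij}\le E_j/\Gamma,\qquad R_i\varphi_{ij}^2\le R_j/\Gamma, \tag{24}$$

and for $i\le L$,

$$\rho b_iE_i\le2\eta,\qquad\rho^2b_i^2R_i\le\frac6{\Gamma p}. \tag{25}$$

We show by induction on $j\le L$ that

$$|e_j|\le2E_j,\qquad|\langle v_{j+1},e_j\rangle|\le2DR_j. \tag{26}$$

Assume (26) for all $i<j$. By (23),

$$|\beta_i|\le C\min\{E_i,\ DR_i\}. \tag{27}$$

If $A_i\ge\eta$, then $E_i\le2A_i$. Otherwise $R_i\le6\eta/\Gamma$. In both cases $|\beta_i|\le CD(A_i+\eta/\Gamma)$. Since $\psi_{ij}\le2$, (24) and (27) now give

$$|\beta_i|\psi_{ij}\le CDE_j/\Gamma,\qquad|\beta_i|\varphi_{ij}^2\le CDR_j/\Gamma .$$

Inserting these bounds and (17)–(19) into (22), we get

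$$|e_j|\le A_j+\frac{CLD^2}\Gamma E_j,\qquad|\langle v_{j+1},e_j\rangle|\le DR_j+\frac{CLD^2}\Gamma R_j .$$

Since $LD^2/\Gamma=2500^2/C_1$, this proves (26) for large $C_1$. The case $j=0$ is included, because the sum in (22) is then empty.

It remains to estimate $x_L-y=(t_L-1)y+e_L$ in the direction $M$. From $|t_Ly+e_L|=1$ and $t_L\ge0$ we get $|t_L-1|\le2|\langle y,e_L\rangle|+|e_L|^2$. Since $y=\alpha M+r_{L+1}v_{L+1}$, (26) yields

$$|\langle x_L-y,M\rangle|\le|\alpha||t_L-1|+|\langle e_L,M\rangle|\le3|\langle e_L,M\rangle|+CD\rho R_L .$$

By (22), (20), (27) and (25),

$$\rho p\,|\langle e_L,M\rangle|\le\rho pX(w)+CD\sum_{i<L}\big(Dp\rho^2b_i^2R_i+\sqrt p\,\rho b_iE_i\big)\le\frac{CLD^2}\Gamma .$$

Also $\rho^2pR_L\le6/\Gamma$, by (25) with $b_L=1$. Finally $\theta|Y|\le C\rho p$, because $\rho\le0.99$. Therefore $|Z_w|\le CLD^2/\Gamma$, which is at most $0.01$ for large $C_1$. □

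### 3.6 Proof of Theorem 3.1

Fix $C_1$ as required by Lemmas 3.10 and 3.11. We have $\Lambda=800C_1L^7\sqrt{q/p}$. For large $C_2$, the first condition in (7) gives $\Lambda\le1/2$. This implies $\delta\le1/2$ and $q\le p/\Gamma^2$.

On the event of Lemma 3.6, Lemma 3.7 gives

$$\frac1N\sum_w\big(\Gamma\rho pX(w)\big)^2\le CL^{52}\rho^2q^2\Big(\frac pN+\Theta(q)+\frac q{p\sqrt N}\Big).$$

For large $C_2$ the right side is at most $0.01$, by (7). On this event, at most a fraction $0.01$ of the words have $\Gamma\rho pX(w)>1$.

The pair $(y,Y)$ under $\mathbb{P}_0$ has the law of $(T_{w^\star}I,Y)$ in the planted model. So by Lemma 3.2, $|Y|\le2$ and $|\alpha|\le1.005\rho$ with probability at least $0.99$. Adding the exceptional probabilities and using Lemmas 3.10 and 3.11, we obtain

$$\frac1N\sum_w\mathbb{P}_0(|Z_w|>0.01)\le0.05 .$$

By Lemma 3.9, every event $\mathcal E$ determined by the transcript satisfies

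$$\mathbb{P}_0(\mathcal E)-\mathbb{P}_w(\mathcal E)=\mathbb{E}_0\big[1_{\mathcal E}(1-e^{Z_w})\big]\le0.01+\mathbb{P}_0(|Z_w|>0.01).$$

Hence $N^{-1}\sum_wd_w\le0.06$. The probability of returning $w^\star$ is at most
$$\frac1N\sum_w\big(\mathbb{P}_0(\text{output}=w)+d_w\big)\le\frac1N+\frac1{10}.\qquad\square$$

### 3.7 Proofs of the results of section 2

*Upper bound in Theorem 2.1.* Reading all the matrices takes $p\sum n_\ell\le Cnp\log N$ queries. Splitting the layers into two blocks and meeting in the middle gives the array exactly with $4\sqrt{nN}$ queries.

For the third term let $U:=N^{1/4}/\epsilon$. Take the longest initial block of size at most $nU$, and then the longest final block of the remaining layers of size at most $nU$. If no layers are left, meet in the middle. Otherwise both blocks have size greater than $U$. The layers left then form a block of size at most $\epsilon^2\sqrt N$, which splits into two blocks of size at most $\sqrt n\,\epsilon N^{1/4}$. Apply Lemma 3.3 with $k=\lceil\epsilon^{-2}\rceil$, and then (9). The cost is at most $CnU\log N$. □

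*Proof of Theorem 2.3.* On the event of Lemma 3.2, the only word within $\rho/2$ of the maximum is $w^\star$. The algorithms just given, with $\epsilon=\rho/2$, therefore provide the terms $p$ and $N^{1/4}/\rho$ of the upper bound.

For the last term apply Lemma 3.5, with the longest initial block of size $W_1\le\rho^2/\mu^2$. The remaining layers, if there are any, have total size at most $nN\mu^2/\rho^2$. They split into two blocks of size at most $n\mu\sqrt N/\rho$. The variance is at most $5\rho^2$, and (9) gives the stated bound.

With no queries the probability of success is $1/N$. If $1\le q\le G'/(CL^{26})$ with $C$ large, then (7) holds, since $\Theta(q)\le N^{-1/2}$ and $q\le p$. In either case the probability of success is at most $0.6$. □

The worst-case lower bounds use the following reduction. A planted instance in a dimension $p'\le p$ embeds in $\mathbb{R}^p$ by extending the maps by the identity, and each query to the extension costs one query to the original. Suppose that (4) holds for $p'$ and that $\rho\ge3\epsilon/2$. By Lemma 3.2, an algorithm as in the definition of $Q(\epsilon)$ then finds $w^\star$ with probability at least $0.99\cdot2/3>0.6$.

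We also have $Q(\epsilon)\ge1$. For this take $M=I$, let all maps of the first layer except one be $-\mathrm{Id}$, and let all other maps be $\mathrm{Id}$.

*Lower bound in Theorem 2.1.* Let $p':=\min\{p,\lceil\sqrt N\rceil\}$. If $p'\le2C_0\log N$, the bound follows from $Q(\epsilon)\ge1$. Otherwise put
$$\rho:=\max\Big\{\frac{3\epsilon}2,\ \sqrt{\frac{C_0\log N}{p'}}\Big\}\le\frac34 .$$
Since $p'\le2\sqrt N$, the value of $G'$ for $p'$ and $\rho$ is at least $G/(C\sqrt{\log N})$. The reduction and the proof of Theorem 2.3 give the bound. □

*Proof of Theorem 2.2.* We begin with the upper bound. For $\nu=0$ or $\nu=3$, use Lemma 3.3 with $k=1$ and blocks of at most $\gamma_L$ layers.

For $\nu=1$ or $\nu=2$, give $\nu$ of the two outer blocks $h+1$ layers, and give every other block $h$ layers. Let $k:=\lceil n^{\nu/(\nu+1)}\rceil$. In (10), replace the vectors belonging to the long blocks by independent estimates from Lemma 3.4. The estimator remains unbiased and costs at most $Ckn^h$ queries.

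Let $\Sigma$ and $\Sigma'$ be the covariances of the two outer vectors, an exact vector having covariance zero. Conditioning on these vectors, we bound the variance by

$$\frac2k(1+\operatorname{tr}\Sigma)(1+\operatorname{tr}\Sigma')+\|\Sigma\|+\|\Sigma'\|+\|\Sigma\|\operatorname{tr}\Sigma'\ \le\ C\frac{(n/k)^\nu}{k}\ \le\ C .$$

In all four cases (9) gives the upper bound.

For the lower bound we first check that

$$\Theta(n^{\gamma_L})\le n^{-2\gamma_L}. \tag{28}$$

One of $W_1W_3$ and $W_2W_4$ is at least $n^{\lceil L/2\rceil}$. This proves (28) for $\nu\ne2$, since then $\lceil L/2\rceil=2\gamma_L$.

Let $\nu=2$, so that $2\gamma_L=2h+4/3$. If one of $W_1W_3$, $W_2W_4$, $W_2W_3$ is at least $n^{2h+2}$, the minimum in (6) is small enough. Otherwise $W_1W_3=W_2W_4=n^{2h+1}$ and $W_1W_4\ge n^{2h+1}$. Then $W_1$ or $W_4$ is at least $n^{h+1}$, and the corresponding factor $\lambda$ is at most $n^{-1/3}$. This proves (28).

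Now take $p':=\lceil N^{2/5}\rceil\le p$ and $\rho:=3/4$. Then (4) holds for large $n$. Let $1\le q\le\kappa n^{\gamma_L}$ with $\kappa\le1$. For every $L\ge4$ we have $\gamma_L\le3L/10$, and so

$$\frac q{p'}\le\kappa,\qquad\frac{q^2p'}N\le2\kappa^2,\qquad q^2\Theta(q)\le\kappa^2,\qquad\frac{q^3}{p'\sqrt N}\le\kappa^3 .$$

Thus (7) holds if $\kappa$ is small in terms of $L$. Theorem 3.1 and the reduction give $Q(\epsilon)>q$. Bounded values of $n$ are covered by $Q(\epsilon)\ge1$. □

*Proof of Corollary 2.4.* For part 1, use Lemma 3.3 with $k=1$ and blocks of at most one layer, and then (9).

In part 2, if $a\ge L-2$, use Lemma 3.5 with blocks of $L-2$, $1$ and $1$ layers. It takes $O(n)$ queries and has variance $O(\log n)$, so (9) gives $O(n\log^2n)$. If $a<L-2$, Theorem 2.3 gives a lower bound of order $n^{\min\{a,\,L/4,\,(L-a)/2\}}$, and this exponent exceeds one. □

## 4 Discussion

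Map seeking was designed to replace the product of the layer widths by their sum. We have shown to what extent this is possible when cost is measured in applications of the maps. With at most four layers it is possible on every instance, up to a factor $O(\epsilon^{-2}\log N)$. With five or more equally wide layers, in high enough dimension, no black-box algorithm achieves it in the worst case.

The planted model gives a quantitative form of the ordering property. By Lemma 3.5, a superposition in $\mathbb{R}^p$ can carry about $\rho^2p$ candidates, up to a logarithm, before their noise reaches the size of the true match. Comparing $q$ forward vectors with $q$ backward vectors then tests about $\rho^2pq^2$ words. For $p\ge\sqrt N$, Theorem 2.3 shows that feedback and competition can improve the resulting value of $q$ by at most a factor polynomial in $L$.

The results have three limitations. First, the upper bounds count queries and not arithmetic. As described, our algorithms still examine all $N$ estimates, so we make no claim of a comparable running time. Second, the lower bounds treat the maps as black boxes. They do not exclude faster methods that use the structure of a particular family, such as the Fourier transform for translations. Third, the coupling requires $\rho$ to be bounded away from one. The value $0.99$ may be replaced by any constant below one, at the expense of the other constants, but we have not proved the lower bound for an exact planted match.

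## References

[1] W. Aiello, M. Bellare, G. Di Crescenzo and R. Venkatesan, "Security amplification by composition: the case of doubly-iterated, ideal ciphers," CRYPTO 1998.

[2] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. System Sci.* 58, 137–147 (1999).

[3] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson, "Query efficient structured matrix learning," arXiv:2507.19290.

[4] D. Arathorn, "Recognition under transformation using superposition ordering property," *Electronics Letters* 37(3) (2001).

[5] D. Arathorn, *Map-Seeking Circuits in Visual Cognition*, Stanford University Press, 2002.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, "Query lower bounds for log-concave sampling," *J. ACM* 71(4) (2024).

[7] M. Dereziński, E. Epperly and R. Meyer, "The matrix-vector complexity of $Ax=b$," COLT 2026, arXiv:2602.04842.

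[8] W. Diffie and M. Hellman, "Exhaustive cryptanalysis of the NBS Data Encryption Standard," *Computer* 10(6), 74–84 (1977).

[9] I. Dinur, O. Dunkelman, N. Keller and A. Shamir, "Efficient dissection of composite problems, with applications to cryptanalysis, knapsacks, and combinatorial search problems," CRYPTO 2012.

[10] T. Gedeon and D. Arathorn, "Convergence of map seeking circuits," *J. Math. Imaging Vision* 29 (2007).

[11] U. Haagerup, "An example of a non nuclear C*-algebra, which has the metric approximation property," *Invent. Math.* 50, 279–293 (1979).

[12] U. Haagerup and G. Pisier, "Bounded linear operators between C*-algebras," *Duke Math. J.* 71, 889–925 (1993).

[13] S. Harker, C. Vogel and T. Gedeon, "Analysis of constrained optimization variants of the map-seeking circuit algorithm," *J. Math. Imaging Vision* 29 (2007).

[14] P. Indyk and A. McGregor, "Declaring independence via the sketching of sketches," SODA 2008.

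[15] S. Kent, E. P. Frady, F. Sommer and B. Olshausen, "Resonator networks outperform optimization methods at solving high-dimensional vector factorization," arXiv:1906.11684.

[16] R. Meyer, C. Musco, C. Musco and D. Woodruff, "Hutch++: optimal stochastic trace estimation," SOSA 2021.

[17] R. Schroeppel and A. Shamir, "A $T=O(2^{n/2})$, $S=O(2^{n/4})$ algorithm for certain NP-complete problems," *SIAM J. Comput.* 10, 456–464 (1981).

[18] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874.

[19] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," STOC 2018, arXiv:1804.01221.

[20] G. Valiant, "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *J. ACM* 62(2) (2015).

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
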